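# A short proof of the derivative-based expressions of sensitivity functionals, with corrected signs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate sensitivity analysis, Theorem 1 of Lamboni (2020) expresses the total-effect and total-interaction effect functionals of a model, and their covariance matrices, through expectations of weighted cross-partial derivatives. It assumes independent inputs with positive continuous densities on open intervals, and a square-integrable model with square-integrable cross-partial derivatives. As printed, the theorem has sign errors for groups of two or more inputs, and its expectations can be undefined. We give a short proof of the sign-corrected theorem under the original assumptions. First, we write the total-interaction functional as the mean of a mixed increment. Second, we write that increment as an integral, and third, we exchange the mean and the integral. The integrability needed for this exchange is exactly that of the expectation in the theorem. When it fails, the same computation proves the formulas for a limit of truncated expectations. Finally, two test cases exhibit the defects of the printed statement.

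*Keywords:* Derivatives, Hoeffding decomposition, Mixed increments, Montgomery identity, Sobol' indices.

## 1. Introduction

Variance-based sensitivity analysis measures the influence of a group of inputs by collecting terms of the Hoeffding decomposition ([4]). The total-effect functional (TEF) collects the terms that involve some input of the group. The total-interaction effect functional (TIEF) collects those that involve all of them.

The main theorem of Lamboni [1, Theorem 1] expresses both functionals through derivatives of the model, and the estimators of that paper are built on it (see also [2]). Its proof uses an expansion of an increment over all subsets of the group, two changes of variables, a limit at a singular endpoint, and three binomial cancellations.

Related identities are available by two other routes. In one variable, the formula is the weighted Montgomery identity of Pečarić, which can be applied to one variable after another (see [5; 6] for versions in several variables). This route is short for smooth functions on a compact box. In general, it needs intermediate integrals that may diverge even when the final one converges (Section 4.2). Integral formulas with the same kernel also occur in the comparison of anchored and ANOVA function spaces, for the uniform law ([7]) and for densities satisfying an integrability condition ([8]). A later expansion based on weak derivatives is given in [3]. We could not consult its proof, and our comparison does not cover it.

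In this paper, we compute the TIEF directly, for all variables of the group at once, by averaging one mixed increment over a random corner. The resulting random kernel has a deterministic sign. Consequently, the hypothesis of Fubini's theorem is just the existence of the expectation to be computed. The proof uses no change of variables, integration by parts, differentiation under an integral sign, or condition on the tails.

The ingredients are classical. Commuting projections describe the Hoeffding decomposition in [9]. Mixed increments between two independent samples are used by Liu and Owen [10], and averaged difference quotients are related to averaged derivatives in [11]. Writing an increment as an integral of a difference of indicators is the device behind Hoeffding's covariance identity ([12, Lemma 2]; see also [13]). Our contribution is to combine these ideas into a short proof that needs only the assumptions of [1].

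The theorem of [1] is false as printed, so we prove it with two amendments: we correct its signs, and we give a meaning to its expectations when they are undefined. All three parts of the theorem are covered, and no assumption is added.

Section 2 recalls the functionals and relates them to mixed increments. Section 3 gives their derivative-based expressions, Section 4 treats the test cases, and Section 5 concludes. The proofs are in Appendices A–C.

### Notation

Let $\mathbf X=(X_1,\dots,X_d)$ have law $\mu$ on $\Omega=\prod_j\Omega_j$, where each $\Omega_j$ is an open interval, possibly unbounded. The input $X_j$ has density $\rho_j$ and distribution function $F_j$. The vector $\mathbf Y$ is an independent copy of $\mathbf X$, and the model is $\mathbf f:\Omega\to\mathbb R^n$.

For $v\subseteq\{1,\dots,d\}$, the vectors $\mathbf x_v$ and $\mathbf x_{\sim v}$ hold the coordinates inside and outside $v$, and $\Omega_v=\prod_{j\in v}\Omega_j$. The derivative $\partial_v\mathbf f$ is taken once in each $x_j$ with $j\in v$, in increasing order of $j$, and $\partial_\emptyset\mathbf f=\mathbf f$. The symbol $\mathbb V$ denotes a covariance matrix.

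For a fixed non-empty set $u\subseteq\{1,\dots,d\}$, the assumptions of [1] are the following.

- **A1.** The inputs are independent.
- **A2.** $\mathbb E\|\mathbf f(\mathbf X)\|^2<\infty$.
- **A3.** The model is measurable and differentiable in $\mathbf x_u$, in the sense that $\partial_v\mathbf f$ exists on $\Omega$ for all $v\subseteq u$.
- **A4.** For all $v\subseteq u$, $\partial_v\mathbf f$ is measurable and $\mathbb E\|\partial_v\mathbf f(\mathbf X)\|^2<\infty$.
- **A5.** Each $\rho_j$ is positive and continuous on $\Omega_j$.

The derivatives need not be continuous. By A1 and A5, $\mu$ and Lebesgue measure have the same null sets in $\Omega$.

Besides the Fubini–Tonelli and dominated convergence theorems, we use only the fundamental theorem of calculus, in the following form ([14, Theorem 7.21]): if $g$ is differentiable at every point of $[a,b]$ and $g'\in L^1[a,b]$, then $g(b)-g(a)=\int_a^b g'(t)\,dt$.

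## 2. Multivariate sensitivity analysis: functionals and mixed increments

### 2.1. Hoeffding decomposition

Under A1–A2, the Hoeffding components $\mathbf f_w$ are defined recursively by

$$
\sum_{s\subseteq w}\mathbf f_s(\mathbf X_s)=\mathbb E[\mathbf f(\mathbf X)\mid\mathbf X_w],
\qquad w\subseteq\{1,\dots,d\}. \tag{2.1}
$$

In particular, $\mathbf f_\emptyset=\mathbb E[\mathbf f(\mathbf X)]$ and $\mathbf f=\sum_w\mathbf f_w$.

**Definition 1** ([1]). *The TEF and the TIEF of $\mathbf X_u$ are*

$$
\mathbf f_u^{tot}=\sum_{w:\,w\cap u\ne\emptyset}\mathbf f_w,
\qquad
\mathbf f_u^{sup}=\sum_{w:\,w\supseteq u}\mathbf f_w .
$$

*Their covariance matrices are denoted by $\Sigma_u^{tot}$ and $\Sigma_u^{sup}$.*

### 2.2. Link with mixed increments

The mixed increment of $\mathbf f$ from $\mathbf y$ to $\mathbf x$ in the variables of $v$ is

$$
\Delta_v\mathbf f(\mathbf x,\mathbf y)=\sum_{s\subseteq v}(-1)^{|s|}\,\mathbf f(\mathbf y_s,\mathbf x_{\sim s}).
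$$

Lemma 1 records two standard algebraic facts. The second is equivalent to [1, Equation (2.9)].

**Lemma 1.** *Under A1–A2, for non-empty sets $u,v$ and almost every $\mathbf x$,*

$$
\mathbf f_v^{sup}(\mathbf x)=\mathbb E[\Delta_v\mathbf f(\mathbf x,\mathbf Y)], \tag{2.2}
$$

$$
\mathbf f_u^{tot}(\mathbf x)=\sum_{\emptyset\ne v\subseteq u}(-1)^{|v|+1}\,\mathbf f_v^{sup}(\mathbf x). \tag{2.3}
$$

**Proof.** See Appendix A. □

## 3. Sensitivity functionals using model derivatives

A mixed increment is the oriented integral of a cross-partial derivative over a box. For smooth models, this is elementary calculus. Lemma 2 states it under the present assumptions.

**Lemma 2.** *Assume A1 and A3–A5, and let $\emptyset\ne v\subseteq u$. For almost every $(\mathbf x,\mathbf y)$, the function $\partial_v\mathbf f(\cdot,\mathbf x_{\sim v})$ is integrable on compact subsets of $\Omega_v$, and*

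$$
\Delta_v\mathbf f(\mathbf x,\mathbf y)=\int_{\Omega_v}\partial_v\mathbf f(\mathbf t_v,\mathbf x_{\sim v})
\prod_{j\in v}\big(\mathbb 1_{[y_j<t_j]}-\mathbb 1_{[x_j<t_j]}\big)\,d\mathbf t_v . \tag{3.4}
$$

**Proof.** See Appendix B. □

The theorem comes from setting $\mathbf y=\mathbf Y$ in (3.4) and taking expectations. The left-hand side becomes the TIEF. On the right-hand side, the $j$th factor becomes

$$
k_j(x_j,t_j)=F_j(t_j)-\mathbb 1_{[x_j<t_j]}.
$$

Dividing by the densities turns the integral into the expectation of the weighted derivative

$$
\mathbf d_v(\mathbf x,\mathbf Y)=\partial_v\mathbf f(\mathbf Y_v,\mathbf x_{\sim v})
\prod_{j\in v}\frac{k_j(x_j,Y_j)}{\rho_j(Y_j)}. \tag{3.5}
$$

This is the integrand of [1, Theorem 1]. The additional factor $1-\mathbb 1_{[Y_j=x_j]}$ written there equals one almost surely.

**Definition 2.** *If $\mathbf d_v(\mathbf x,\mathbf Y)$ is integrable, we set*

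$$
\mathbf D_v(\mathbf x)=\mathbb E[\mathbf d_v(\mathbf x,\mathbf Y)].
$$

*Otherwise, we set $\mathbf D_v(\mathbf x)=\lim_{\varepsilon\downarrow0}\mathbb E[\mathbf d_v^\varepsilon(\mathbf x,\mathbf Y)]$ when this limit exists. Here $\mathbf d_v^\varepsilon$ is (3.5) with $k_j$ replaced by*

$$
k_j^\varepsilon=\operatorname{sign}(k_j)\max(|k_j|-\varepsilon,0).
$$

In the integrable case, the two prescriptions agree by dominated convergence.

**Theorem 1.** *Assume A1–A5. For every non-empty $v\subseteq u$, the vector $\mathbf D_v(\mathbf X)$ is almost surely defined and finite. Moreover:*

*(i) Almost surely,*

$$
\mathbf f_u^{tot}(\mathbf X)=\sum_{\emptyset\ne v\subseteq u}(-1)^{|v|+1}\,\mathbf D_v(\mathbf X), \tag{3.6}
$$

$$
\mathbf f_u^{sup}(\mathbf X)=\mathbf D_u(\mathbf X). \tag{3.7}
$$

*(ii) If the assumptions hold for $u=\{1,\dots,d\}$, then almost surely*

$$
\mathbf f(\mathbf X)=\mathbf f_\emptyset+\sum_{\emptyset\ne v\subseteq\{1,\dots,d\}}(-1)^{|v|+1}\,\mathbf D_v(\mathbf X). \tag{3.8}
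$$

*(iii) The covariance matrices satisfy*

$$
\Sigma_u^{sup}=\mathbb V[\mathbf D_u(\mathbf X)], \tag{3.9}
$$

$$
\Sigma_u^{tot}=\mathbb V\Big[\sum_{\emptyset\ne v\subseteq u}(-1)^{|v|+1}\,\mathbf D_v(\mathbf X)\Big]. \tag{3.10}
$$

**Proof.** See Appendix C. □

In [1], the factors $(-1)^{|v|+1}$ are missing from (3.6), (3.8) and (3.10), while (3.7) carries a factor $(-1)^{|u|+1}$. The two sets of formulas therefore agree when $|u|=1$, in (3.7) when $|u|$ is odd, and in (3.9) for every $u$. Section 4.1 gives a counterexample to the printed formula in each remaining case. The simulations of [1] concern total indices of single inputs and total-interaction indices, so the signs do not affect them.

**Remark 1.** No truncation is needed if $\int_{\Omega_j}F_j^2(1-F_j)^2/\rho_j<\infty$ for all $j\in u$ (compare [8, Lemma 1]). This covers uniform, exponential and Gaussian inputs. Indeed,

$$
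|k_j(x_j,t)|\le\frac{F_j(t)(1-F_j(t))}{F_j(x_j)(1-F_j(x_j))},
$$

so the weight in (3.5) is square integrable. By A4 and the Cauchy–Schwarz inequality, $\mathbf d_v(\mathbf x,\mathbf Y)$ is then integrable for almost every $\mathbf x$.

**Remark 2.** An expansion with only plus signs is obtained by also averaging the variables outside $v$. Equations (A.1), (A.2) and (3.7) give $\mathbf f_v(\mathbf x_v)=\mathbb E[\mathbf D_v(\mathbf x_v,\mathbf Y_{\sim v})]$ almost everywhere. Under the assumptions of Point (ii), these terms add up to $\mathbf f-\mathbf f_\emptyset$. This is the form of the ANOVA decomposition used in [7; 8].

## 4. Test cases

### 4.1. Product function: the signs

Let the inputs be independent and uniform on $(-1,1)$, and let $f(\mathbf x)=\prod_{j\in u}x_j$. Assumptions A1–A5 hold. The only non-zero Hoeffding component is $f_u=f$, so $f_u^{tot}=f_u^{sup}=f$. Since

$$
\int_{-1}^1k_j(x_j,t)\,dt=1-(1-x_j)=x_j,
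$$

we have $D_v=f$ for every non-empty $v\subseteq u$, in agreement with Theorem 1.

Equations (3.24), (3.25) and (3.28) of [1] give instead

$$
f_u^{tot}=(2^{|u|}-1)f,\qquad
f_u^{sup}=(-1)^{|u|+1}f,\qquad
\Sigma_u^{tot}=(2^{|u|}-1)^2\,\mathbb V[f(\mathbf X)].
$$

The first and third are false for $|u|\ge2$, and the second is false for even $|u|$. Taking $u=\{1,\dots,d\}$ also refutes Equation (3.26) of [1] for $d\ge2$.

The error enters in Equation (3.21) of [1], where all mixed terms are added. For two inputs, the mixed term must be subtracted:

$$
x_1x_2-y_1y_2=(x_1-y_1)x_2+x_1(x_2-y_2)-(x_1-y_1)(x_2-y_2).
$$

### 4.2. Cauchy inputs: existence of the expectations

Let $X_1,X_2$ be independent standard Cauchy variables, let $u=\{1,2\}$, and let

$$
f(\mathbf x)=\sin x_1+\sin x_2+\arctan x_1\,\arctan x_2 .
$$

The model and its cross-partial derivatives are bounded, and A1–A5 hold. As $t\to+\infty$, we have $|k_1(x_1,t)|\sim1/(\pi t)$. Hence, for every $\mathbf x$,

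$$
\mathbb E|d_{\{1\}}(\mathbf x,\mathbf Y)|
=\int_{\mathbb R}\Big|\cos t+\frac{\arctan x_2}{1+t^2}\Big|\,|k_1(x_1,t)|\,dt=\infty,
$$

and likewise for $d_{\{2\}}$. Thus A1–A5 do not guarantee that the expectations in [1] exist.

On the other hand, $d_{\{1,2\}}=\pi^2k_1k_2$ is bounded, and its mean is

$$
\pi^2\big(F_1(x_1)-\tfrac12\big)\big(F_2(x_2)-\tfrac12\big)
=\arctan x_1\,\arctan x_2=f_u^{sup}(\mathbf x).
$$

The one-variable identity, read as a Lebesgue integral, applies to $f$ in neither variable. Our argument nevertheless gives (3.7) for this model without truncation.

## 5. Conclusion

Under A1–A5, the derivative-based expression of the TIEF is the fundamental theorem of calculus on a box, averaged over one corner. The TEF and the expansion of the model follow by inclusion–exclusion, which supplies the signs missing from [1]. When the weighted derivative is not integrable, restricting the corner to growing compact boxes gives the same formulas as limits.

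## References

[1] M. Lamboni, Derivative-based generalized sensitivity indices and Sobol' indices, Mathematics and Computers in Simulation 170 (2020) 236–256.

[2] M. Lamboni, Integral equalities and inequalities: a proxy-measure for multivariate sensitivity analysis, arXiv:1911.12444 (2019).

[3] M. Lamboni, Weak derivative-based expansion of functions: ANOVA and some inequalities, Mathematics and Computers in Simulation 194 (2022) 691–718.

[4] W. Hoeffding, A class of statistics with asymptotically normal distribution, Annals of Mathematical Statistics 19 (1948) 293–325.

[5] A. R. Khan, J. Pečarić, M. Praljak, Weighted Montgomery's identities for higher order differentiable functions of two variables, Rev. Anal. Numér. Théor. Approx. 42 (2013) 49–71.

[6] G. Anastassiou, Multivariate Montgomery identities and Ostrowski inequalities, Numerical Functional Analysis and Optimization 23 (2002) 247–263.

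[7] M. Hefter, K. Ritter, G. W. Wasilkowski, On equivalence of weighted anchored and ANOVA spaces of functions with mixed smoothness of order one in $L_1$ or $L_\infty$, Journal of Complexity 32 (2016) 1–19.

[8] M. Gnewuch, M. Hefter, A. Hinrichs, K. Ritter, G. W. Wasilkowski, Equivalence of weighted anchored and ANOVA spaces of functions with mixed smoothness of order one in $L_p$, arXiv:1610.07075 (2016).

[9] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, H. Woźniakowski, On decompositions of multivariate functions, Mathematics of Computation 79 (2010) 953–966.

[10] R. Liu, A. B. Owen, Estimating mean dimensionality of analysis of variance decompositions, Journal of the American Statistical Association 101 (2006) 712–721.

[11] J.-L. Marichal, P. Mathonet, Measuring the interactions among variables of functions over the unit hypercube, arXiv:0912.1547 (2009).

[12] E. L. Lehmann, Some concepts of dependence, Annals of Mathematical Statistics 37 (1966) 1137–1153.

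[13] M. Ernst, G. Reinert, Y. Swan, First order covariance inequalities via Stein's method, arXiv:1906.08372 (2019).

[14] W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.

## Appendix A. Proof of Lemma 1

Let $P_j$ integrate out $x_j$ against $\rho_j$. By A1, the $P_j$ are commuting projections on $L^2(\mu;\mathbb R^n)$. We have

$$
\mathbf f_w=\prod_{j\in w}(I-P_j)\prod_{j\notin w}P_j\,\mathbf f. \tag{A.1}
$$

Indeed, these expressions, summed over the subsets of $w$, give $\prod_{j\notin w}P_j\mathbf f$, so they solve the recursion (2.1). Summing (A.1) over $w\supseteq v$ gives

$$
\mathbf f_v^{sup}=\prod_{j\in v}(I-P_j)\,\mathbf f, \tag{A.2}
$$

and expanding this product gives (2.2).

By (2.1), $\mathbf f_u^{tot}=\mathbf f-\prod_{j\in u}P_j\mathbf f$. Writing $P_j=I-(I-P_j)$, expanding, and using (A.2) gives (2.3). □

## Appendix B. Proof of Lemma 2

The densities are bounded away from zero on compact sets. By A4 and Fubini's theorem, $\partial_v\mathbf f(\cdot,\mathbf x_{\sim v})$ is therefore integrable on every compact subset of $\Omega_v$, for almost every $\mathbf x$.

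The right-hand side of (3.4) is the oriented integral $\int_{\mathbf y_v}^{\mathbf x_v}\partial_v\mathbf f(\mathbf t_v,\mathbf x_{\sim v})\,d\mathbf t_v$. We use induction on $|v|$, starting from $v=\emptyset$, where both sides are $\mathbf f(\mathbf x)$.

Let $j=\max v$ and $s=v\setminus\{j\}$. For almost every $(\mathbf x,\mathbf y)$, the identity for $s$ holds both at $(\mathbf x,\mathbf y)$ and after exchanging $x_j$ with $y_j$, since this exchange preserves null sets. Subtracting the two identities gives

$$
\Delta_v\mathbf f(\mathbf x,\mathbf y)=\int_{\mathbf y_s}^{\mathbf x_s}
\big[\partial_s\mathbf f(\mathbf t_s,x_j,\mathbf x_{\sim v})-\partial_s\mathbf f(\mathbf t_s,y_j,\mathbf x_{\sim v})\big]\,d\mathbf t_s .
$$

The function $t_j\mapsto\partial_s\mathbf f(\mathbf t_s,t_j,\mathbf x_{\sim v})$ is everywhere differentiable by A3. For almost every $\mathbf t_s$ in the box, its derivative is integrable between $y_j$ and $x_j$. By the fundamental theorem of calculus, the bracket equals $\int_{y_j}^{x_j}\partial_v\mathbf f(\mathbf t_v,\mathbf x_{\sim v})\,dt_j$. Fubini's theorem on the box completes the induction. □

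## Appendix C. Proof of Theorem 1

Let $\emptyset\ne v\subseteq u$. Fix $\mathbf x$ such that $\Delta_v\mathbf f(\mathbf x,\mathbf Y)$ is integrable, (2.2) holds, and the conclusions of Lemma 2 hold for almost every $\mathbf y$. Almost every $\mathbf x$ has these properties. We show that $\mathbf D_v(\mathbf x)=\mathbf f_v^{sup}(\mathbf x)$.

Put $H_j(t)=\mathbb 1_{[Y_j<t]}-\mathbb 1_{[x_j<t]}$. Whatever the value of $Y_j$, this variable is non-negative if $t\le x_j$ and non-positive if $t>x_j$. Thus

$$
\mathbb E[H_j(t)]=k_j(x_j,t),\qquad \mathbb E|H_j(t)|=|k_j(x_j,t)|.
$$

By independence and Tonelli's theorem,

$$
\mathbb E\int_{\Omega_v}\Big\|\partial_v\mathbf f(\mathbf t_v,\mathbf x_{\sim v})\prod_{j\in v}H_j(t_j)\Big\|\,d\mathbf t_v
=\mathbb E\|\mathbf d_v(\mathbf x,\mathbf Y)\|. \tag{C.1}
$$

If (C.1) is finite, then (2.2), (3.4) and Fubini's theorem give

$$
\mathbf f_v^{sup}(\mathbf x)=\mathbb E[\Delta_v\mathbf f(\mathbf x,\mathbf Y)]
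=\int_{\Omega_v}\partial_v\mathbf f(\mathbf t_v,\mathbf x_{\sim v})\prod_{j\in v}k_j(x_j,t_j)\,d\mathbf t_v
=\mathbf D_v(\mathbf x).
$$

If (C.1) is infinite, take $\varepsilon>0$ so small that each compact interval $I_j=F_j^{-1}([\varepsilon,1-\varepsilon])\subset\Omega_j$ contains $x_j$. Multiply (3.4), at $\mathbf y=\mathbf Y$, by $\prod_{j\in v}\mathbb 1_{[Y_j\in I_j]}$. The factors $H_j(t)\mathbb 1_{[Y_j\in I_j]}$ still have deterministic signs. Since $F_j(Y_j)$ is uniform, their means are

$$
\mathbb E\big[H_j(t)\mathbb 1_{[Y_j\in I_j]}\big]=
\begin{cases}
\max(F_j(t)-\varepsilon,0), & t\le x_j,\\
-\max(1-F_j(t)-\varepsilon,0), & t>x_j.
\end{cases}
$$

This is $k_j^\varepsilon(x_j,t)$, which is bounded and vanishes outside $I_j$. The analogue of (C.1) is therefore finite by the local integrability in Lemma 2, and the same use of Fubini's theorem gives

$$
\mathbb E[\mathbf d_v^\varepsilon(\mathbf x,\mathbf Y)]
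=\mathbb E\Big[\Delta_v\mathbf f(\mathbf x,\mathbf Y)\prod_{j\in v}\mathbb 1_{[Y_j\in I_j]}\Big].
$$

As $\varepsilon\downarrow0$, the right-hand side tends to $\mathbf f_v^{sup}(\mathbf x)$ by dominated convergence.

In both cases, $\mathbf D_v(\mathbf x)$ exists and equals $\mathbf f_v^{sup}(\mathbf x)$. This proves (3.7), and (3.6) follows from (2.3). Point (ii) is (3.6) for $u=\{1,\dots,d\}$, where $\mathbf f_u^{tot}=\mathbf f-\mathbf f_\emptyset$. Point (iii) follows by taking covariance matrices in Point (i), whose left-hand sides are square integrable by A2. □
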